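\documentclass[11pt]{article}
\usepackage{mathtools}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\gstar}{\Gamma^\star}
\newcommand{\Gg}{\mathscr{G}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\Sp}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{LTFLPI Problem}

\title{A short proof of the conditions for single-input local
  transverse feedback linearization with partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  This paper concerns a smooth, single-input, control-affine system
  with a measured output of full rank and a controlled invariant
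  submanifold. Assuming that one involutive closure is regular,
  Nielsen characterized when the dynamics transverse to the
  submanifold can be written locally as a chain of integrators whose
  first state is a function of the measurement. We give a short,
  self-contained proof of that theorem under the same hypotheses. The
  first integrals of the involutive closure satisfy one relation on
  the submanifold, and this relation is the required first state.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An invariant set is much easier to stabilize when it is the zero
dynamics manifold of an output with a well-defined relative degree.
Transverse feedback linearization is the search for such an output. It
was introduced for periodic orbits by Banaszuk and
Hauser~\cite{BanHau95}, and developed for controlled invariant
submanifolds by Nielsen and Maggiore~\cite{NieMag06},~\cite{NieMag08}.
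When the state is only partly measured, one also wants this output to
be computable from the measurement. The main theorem of
Nielsen~\cite[Section 5]{Nie14} decides when this is locally possible
for a single-input system, provided that a certain involutive
distribution $\Delta$ is regular.

The work in that theorem lies in sufficiency. The proof
in~\cite{Nie14} splits off a subdistribution of $\Delta$ adapted to
the target set, by the argument of~\cite[Lemma 4.5]{NieMag08}. It then
selects $n$ vector fields, composes their flows in a prescribed order,
inverts the resulting map, and takes one of the flow times as the
output. A further argument addresses dependence on the measurement.
For the relative degree of this output the reader is referred to the
proof of~\cite[Theorem 3.2]{NieMag08}, and for the normal form to the
proof of~\cite[Theorem 4.1]{NieMag06}.

The closest later work is that of D'Souza and
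Nielsen~\cite{DSoNie18},~\cite{DSoNie21}, who treat the full
information problem with exterior differential systems. They lift the
system to the product of time, input and state spaces, and adapt
generators of its derived flag to the target set. The
paper~\cite{DSoNie21} covers multi-input systems, and assumes that
every ideal of the flag is regular.

\subsection{Contributions}
The contribution is a simpler proof of Nielsen's theorem, which is
restated as Theorem~\ref{thm:main}. Take any complete set of
independent first integrals $z_1, \ldots, z_k$ of $\Delta$. The
conditions of the theorem force their restrictions to the target set
to have rank $k-1$. After reordering, they therefore satisfy a
relation $z_k = \psi(z_1, \ldots, z_{k-1})$ there, and
\[
\lambda = z_k - \psi(z_1, \ldots, z_{k-1})
\]
is the desired output. Because $\lambda$ is itself a first integral of
$\Delta$, its relative degree and its dependence on the measurement
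alone can be read off directly. No adapted subdistribution,
composition of flows, lifted system or derived flag is needed. Both
implications, including the passage to the normal form, are proved
from the inverse function theorem and the Frobenius theorem.

The ingredients are not new. Using a first integral as the output is
the classical route to exact feedback linearization~\cite[Section
4.2]{Isi95}. Recombining first integrals so that some of them vanish
on the target set, which is an application of the rank theorem, is an
idea we take from the full information algorithm
of~\cite{DSoNie21}. The point made here is that a single such
recombination, applied to $\Delta$ in the state space, settles the
partial information problem.

\section{Motivating example}
\label{sec:motivation}
Consider the system
\begin{equation}
\label{eq:example}
\begin{aligned}
\dot x_1 &= x_4, &\qquad
\dot x_2 &= x_3 - x_4 + 2x_1x_4\e^{x_3} + x_2u,\\
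\dot x_3 &= u, & \dot x_4 &= -x_1,
\end{aligned}
\end{equation}
with measurement $y = (x_1, x_2, x_3)$. The feedback $u = -x_1$ makes
the surface
\[
\gstar = \{x \in \Real^4 : x_3 = x_4, \; x_2 = x_1^2\e^{x_4}\}
\]
invariant. We want a function of $y$ that vanishes on $\gstar$ and has
relative degree two. Neither defining constraint will do, since both
involve $x_4$.

Such a function must be constant along $\partial/\partial x_4$ and
along the input vector field $x_2\,\partial/\partial x_2 +
\partial/\partial x_3$. Hence it is a function of $z_1 = x_1$ and $z_2
= x_2\e^{-x_3}$. The map $(z_1, z_2)$ collapses the surface $\gstar$
onto the curve $z_2 = z_1^2$, and the equation of this curve gives
\[
\lambda(x) = x_2\e^{-x_3} - x_1^2.
\]
Indeed $\dot\lambda = (x_3 - x_4)\e^{-x_3}$, and on $\gstar$ the
coefficient of $u$ in $\ddot\lambda$ is $\e^{-x_3} \neq 0$. The proof
in Section~\ref{sec:main} is this computation carried out in general.

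\section{Preliminaries}
\label{sec:prelim}
This section fixes notation and records two standard lemmas with their
proofs.

\subsection{Notation}
Smooth means $C^\infty$, and submanifolds are embedded. The derivative
of a map $F$ at $x$ is $\D F_x$. For vector fields $v$, $w$ and a
function $\lambda$ we write $L_v\lambda \coloneqq \D\lambda(v)$, so
that
\begin{equation}
\label{eq:bracket}
L_{[v,w]}\lambda = L_vL_w\lambda - L_wL_v\lambda.
\end{equation}
Given vector fields $f$ and $g$, we abbreviate $ad^j_fg$ to $g_j$.
Thus $g_0 = g$ and $g_{j+1} = [f, g_j]$.

A smooth distribution $D$ is regular at a point if its dimension is
constant near that point. Its involutive closure $\inv(D)$ is spanned
by the smooth vector fields in $D$ and their iterated Lie brackets.

\subsection{First integrals}
A first integral of $D$ is a smooth function, defined on an open set,
whose differential annihilates $D$ throughout that set.
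By~\eqref{eq:bracket}, every first integral of $D$ is a first integral
of $\inv(D)$.

We use the Frobenius theorem in the following form~\cite[Theorem
1.4.1]{Isi95}. If a smooth involutive distribution $D$ on $\Real^n$
has constant dimension $n-k$ near $x_0$, then there is a smooth
submersion $z$ from a neighbourhood of $x_0$ into $\Real^k$ with $\ker
\D z_x = D(x)$ throughout that neighbourhood.

\begin{lemma}
\label{lem:dependence}
Let $M$ be a manifold and let $F : M \to \Real^m$, $m \geq 0$, be a
smooth map that is a submersion at $x_0$. Let $\varphi$ be a smooth
function such that $\D\varphi_x$ vanishes on $\ker \D F_x$ for all $x$
near $x_0$. Then $\varphi = \psi \circ F$ near $x_0$, for some smooth
function $\psi$ defined near $F(x_0)$.
\end{lemma}
\begin{proof}
  By the inverse function theorem, $F$ can be completed to a chart
  $(F,t)$ about $x_0$ whose image is a box. In this chart the
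  hypothesis reads $\partial\varphi/\partial t = 0$.
\end{proof}

\subsection{Relative degree}
The next lemma is the classical computation in~\cite[Section
4.1]{Isi95}.

\begin{lemma}
\label{lem:degree}
Let $f$, $g$ be smooth vector fields and $\lambda$ a smooth function
on an open set $U \subseteq \Real^n$. Let $r \geq 1$ and define $\xi =
(\xi_1, \ldots, \xi_r)$ by $\xi_i \coloneqq L_f^{i-1}\lambda$. The
following are equivalent.
\begin{itemize}
\item[(R1)] Everywhere on $U$, $L_g\xi_i = 0$ for $1 \leq i \leq r-1$,
  and $L_g\xi_r \neq 0$.
\item[(R2)] Everywhere on $U$, $L_{g_j}\lambda = 0$ for $0 \leq j \leq
  r-2$, and $L_{g_{r-1}}\lambda \neq 0$.
\end{itemize}
If they hold, then $\D\xi_x$ maps $g_0(x), \ldots, g_{r-1}(x)$ to a
basis of $\Real^r$ for every $x \in U$.
\end{lemma}
\begin{proof}
  Put $m_{i,j} \coloneqq L_{g_j}L_f^i\lambda$ for $i, j \geq 0$.
  By~\eqref{eq:bracket},
\[
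m_{i,j+1} + m_{i+1,j} = L_f m_{i,j}.
\]
So if the entries with $i+j = s$ vanish on $U$, then the entries with
$i+j = s+1$ agree up to sign. Condition (R1) concerns the entries
$m_{i,0}$ and (R2) concerns the entries $m_{0,j}$. By induction on
$s$, each condition holds exactly when all entries with $i+j < r-1$
vanish on $U$ and those with $i+j = r-1$ vanish nowhere. In that case
the matrix $(m_{i,j})_{0 \leq i,j < r}$, whose columns are the vectors
$\D\xi(g_j)$, becomes triangular with nonzero diagonal when the order
of its columns is reversed.
\end{proof}

\section{Problem formulation}
\label{sec:problem}
The setting is that of~\cite{Nie14}. We are given a system
\begin{equation}
\label{eq:system}
\dot x = f(x) + g(x)u, \qquad y = h(x),
\end{equation}
with $x \in \Real^n$, $u \in \Real$ and $y \in \Real^p$, where $f$,
$g$, $h$ are smooth and $\D h_x$ has rank $p$ for every $x$. We are
also given a closed, connected submanifold $\gstar \subset \Real^n$ of
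dimension $0 < n^\star < n$. It is controlled invariant, that is, $f +
g\bar u$ is tangent to $\gstar$ for some smooth $\bar u : \gstar \to
\Real$. Let $r \coloneqq n - n^\star$. Local transverse feedback
linearization with partial information is the following problem.

\begin{problem}
  Given $x_0 \in \gstar$, find a neighbourhood $U$ of $x_0$ in
  $\Real^n$ and a diffeomorphism $\Xi = (\eta, \xi) : U \to \Xi(U)
  \subseteq (\gstar \cap U) \times \Real^r$ with three properties.
\begin{itemize}
\item[(i)] The map $\xi$ vanishes on $\gstar \cap U$.
\item[(ii)] In the new coordinates the system is
\begin{equation}
\label{eq:normal}
\begin{aligned}
\dot\eta &= f_0(\eta, \xi),\\
\dot\xi_i &= \xi_{i+1}, \qquad 1 \leq i \leq r-1,\\
\dot\xi_r &= a_1(\eta, \xi) + a_2(\eta, \xi)u,
\end{aligned}
\end{equation}
where $a_2$ has no zero in $\Xi(U)$.
\item[(iii)] The function $\xi_1$ is observable, meaning that $\xi_1 =
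  \tilde\lambda \circ h$ for some $\tilde\lambda : h(U) \to \Real$.
\end{itemize}
\end{problem}

The answer is expressed through the distributions
\[
\Gg_i \coloneqq \Sp\{g_0, \ldots, g_i\}, \qquad
\W \coloneqq \ker \D h, \qquad
\Delta \coloneqq \inv(\Gg_{r-2} + \W),
\]
with the convention $\Gg_{-1} \coloneqq \{0\}$.

\section{Main result}
\label{sec:main}

\begin{theorem}[Nielsen~\cite{Nie14}]
\label{thm:main}
In the setting of Section~\ref{sec:problem}, let $\Delta$ be regular
at $x_0 \in \gstar$. Then LTFLPI has a solution at $x_0$ if and only
if
\begin{itemize}
\item[(a)] $T_{x_0}\gstar \oplus \Gg_{r-1}(x_0) = T_{x_0}\Real^n$, and
\item[(b)] for all $x \in \gstar$ in some neighbourhood of $x_0$,
\[
\dim\left(T_x\gstar + \Gg_{r-2}(x)\right) =
\dim\left(T_x\gstar + \Delta(x)\right).
\]
\end{itemize}
\end{theorem}

In~\cite{Nie14} both sums in (b) are printed with the symbol $\oplus$.
The second need not be direct, and the proof and examples of that
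paper treat it as an ordinary sum, as we do.

\begin{proof}
  \emph{Necessity.} Let $(\eta, \xi)$ be a solution on $U$ and put
  $\lambda \coloneqq \xi_1$. By~\eqref{eq:normal}, $\xi_i =
  L_f^{i-1}\lambda$ and (R1) holds. Let $x \in \gstar \cap U$. The map
  $\D\xi_x$ vanishes on $T_x\gstar$ by (i), and sends $g_0(x), \ldots,
  g_{r-1}(x)$ to a basis by Lemma~\ref{lem:degree}. These $r$ vectors
  are therefore independent modulo $T_x\gstar$. This proves (a), and
  shows that $T_x\gstar + \Gg_{r-2}(x)$ has dimension $n-1$.

  The function $\lambda$ is a first integral of $\Gg_{r-2}$ by (R2).
  It is a first integral of $\W$ because, by (iii), it is constant on
  the level sets of $h$ in $U$. Hence it is a first integral of
  $\Delta$, and
\[
T_x\gstar + \Gg_{r-2}(x) \subseteq T_x\gstar + \Delta(x) \subseteq
\ker \D\lambda_x.
\]
Since $\D\lambda_x \neq 0$, both outer spaces have dimension $n-1$.
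This proves (b).

\medskip
\emph{Sufficiency.} Assume (a) and (b). We construct $\lambda$, $\xi$
and $\eta$ in turn, always working in a sufficiently small
neighbourhood of $x_0$.

\smallskip
\emph{The output $\lambda$.} By (a), the vectors $g_0(x), \ldots,
g_{r-1}(x)$ are independent modulo $T_x\gstar$ at $x = x_0$, hence
also at nearby points $x \in \gstar$. By (b), $T_x\gstar + \Delta(x)$
is then a hyperplane. The Frobenius theorem gives a submersion $z =
(z_1, \ldots, z_k)$ with $\ker \D z = \Delta$. Since the hyperplane
contains this kernel, $k \geq 1$ and
\[
\dim \D z_x(T_x\gstar) = \dim \D z_x\left(T_x\gstar +
  \Delta(x)\right) = (n-1) - (n-k) = k-1.
\]
Thus $z|_{\gstar}$ has constant rank $k-1$. Order the components so
that $z' \coloneqq (z_1, \ldots, z_{k-1})$ restricts to a submersion
on $\gstar$ near $x_0$. The derivatives of $z|_{\gstar}$ and
$z'|_{\gstar}$ have the same rank, and hence the same kernel. By
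Lemma~\ref{lem:dependence} with $M = \gstar$, we have $z_k = \psi
\circ z'$ on $\gstar$ for some smooth $\psi$ (a constant if $k = 1$).
On a neighbourhood of $x_0$ in $\Real^n$ define
\begin{equation}
\label{eq:lambda}
\lambda \coloneqq z_k - \psi \circ z'.
\end{equation}
This is a first integral of $\Delta$ that vanishes on $\gstar$, and
$\D\lambda \neq 0$ because $\D z_1, \ldots, \D z_k$ are independent.

Since $\W \subseteq \Delta$, Lemma~\ref{lem:dependence} with $F = h$
gives $\lambda = \tilde\lambda \circ h$ with $\tilde\lambda$ smooth.
Since $\Gg_{r-2} \subseteq \Delta$, we have $L_{g_j}\lambda = 0$ for
$0 \leq j \leq r-2$. The nonzero covector $\D\lambda_{x_0}$
annihilates $T_{x_0}\gstar + \Gg_{r-2}(x_0)$, so by (a) it does not
annihilate $g_{r-1}(x_0)$. Therefore (R2) holds near $x_0$.

\smallskip
\emph{The transverse coordinates $\xi$.} Put $\xi_i \coloneqq
L_f^{i-1}\lambda$ for $1 \leq i \leq r$, so that (iii) holds.
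Lemma~\ref{lem:degree} gives (R1), and hence the equations for $\xi$
in~\eqref{eq:normal}, with $a_1 = L_f\xi_r$ and $a_2 = L_g\xi_r \neq
0$. If $i < r$ and $\xi_i$ vanishes on $\gstar$, then controlled
invariance gives
\[
0 = L_f\xi_i + \bar u\,L_g\xi_i = \xi_{i+1} \qquad \text{on } \gstar.
\]
As $\xi_1 = \lambda$ vanishes on $\gstar$, property (i) follows by
induction.

\smallskip
\emph{The tangential coordinate $\eta$.} By (a), $g(x_0) \notin
T_{x_0}\gstar$. The Frobenius theorem, applied to the line field
$\Sp\{g\}$, thus gives a submersion whose restriction to $\gstar$ is
an immersion at $x_0$. Some $n^\star$ of its components form a map $q$
that restricts to a chart of $\gstar$ about $x_0$. Put $\eta \coloneqq
(q|_{\gstar})^{-1} \circ q$. This map takes values in $\gstar$ and
fixes the points of $\gstar$. It also satisfies $\D\eta(g) = 0$, so
$\dot\eta = \D\eta(f)$ does not involve $u$.

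It remains to check that $\Xi \coloneqq (\eta, \xi)$ is a
diffeomorphism. The map $\D\xi_{x_0}$ has rank $r$ by
Lemma~\ref{lem:degree} and vanishes on $T_{x_0}\gstar$, so its kernel
is $T_{x_0}\gstar$. On this kernel $\D\eta_{x_0}$ is the identity.
Hence $\D\Xi_{x_0}$ is invertible, and $\Xi$ maps a small open
neighbourhood $U_0$ of $x_0$ diffeomorphically onto an open subset of
$\gstar \times \Real^r$. The open set $U \coloneqq \{x \in U_0 :
\eta(x) \in U_0\}$ contains $\gstar \cap U_0$. Therefore $\Xi(U)
\subseteq (\gstar \cap U) \times \Real^r$, and $\Xi|_U$ solves LTFLPI.
\end{proof}

\begin{remark}
  The solution just constructed has $\Xi(x) = (x, 0)$ on $\gstar \cap
  U$. If $x \in U$ and $\xi(x) = 0$, then $\Xi(x) = \Xi(\eta(x))$, so
  $x = \eta(x) \in \gstar$. Thus the zero dynamics manifold $\{x \in U
  : \xi(x) = 0\}$ of $\lambda$ is exactly $\gstar \cap U$.
\end{remark}

\begin{remark}
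  Regularity of $\Delta$ was used only to obtain $z$, so (a) and (b)
  are necessary without it. They are not sufficient without it. Write
  $e_i$ for the standard basis vectors, and on $\Real^3$ take
\[
f = x_1e_2, \quad g = e_1 + x_2x_3e_2, \quad h = (x_1, x_2), \quad
\gstar = \{x_1 = x_2 = 0\}.
\]
Then $g_1 = (x_1x_3 - 1)e_2$ and $\Delta = \Sp\{e_1, x_2e_2, e_3\}$,
so (a) and (b) hold at the origin. However, $\Delta(x) = T_x\Real^3$
on a dense set. Every first integral of $\Delta$ is therefore locally
constant, and none can serve as $\xi_1$.
\end{remark}

\subsection*{Example}
For system~\eqref{eq:example} at $x_0 = 0$ we have $r = 2$,
\[
g = x_2e_2 + e_3, \qquad g_1 = (x_3 - x_4 - 1)e_2, \qquad
\Delta = \Sp\{g, e_4\},
\]
and $\Delta$ has dimension two everywhere. Condition (a) holds because
$T_0\gstar = \Sp\{e_1, e_3 + e_4\}$. Condition (b) holds because $g +
e_4$ is tangent to $\gstar$. With $z = (x_1, x_2\e^{-x_3})$ we get
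$\psi(z_1) = z_1^2$, and~\eqref{eq:lambda} is the function found in
Section~\ref{sec:motivation}. Choosing $q = (x_1, x_4)$ yields the
solution
\[
\eta = \left(x_1, \; x_1^2\e^{x_4}, \; x_4, \; x_4\right), \qquad
\xi = \left(x_2\e^{-x_3} - x_1^2, \; (x_3 - x_4)\e^{-x_3}\right).
\]

\section{Conclusions}
We have reproved Nielsen's local, single-input theorem under its
original regularity hypothesis. The proof also explains the two
conditions. Given (a), condition (b) says that the target set projects
onto a hypersurface in the local space of leaves of $\Delta$. A
defining function of this hypersurface, pulled back to the state
space, is observable and has relative degree $n - n^\star$.

\end{document}
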